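# JUMPS AND STATIONARY VALUES OF A LINEAR PROGRAM UNDER SIMULTANEOUS CHANGES IN BLENDING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Consider a linear program in which $T$ blending constraints share one quality limit $\theta$. Assume that the other constraints define a bounded set, and that $\theta$ ranges over a compact interval on which the program is feasible. The optimal value $z(\theta)$ can have arbitrarily many breakpoints, even when $T=1$. We show that it nevertheless has at most $T$ jumps and at most $2^T$ stationary values, whatever the size of the program. Both bounds are attained. Each stationary value is the value of one of $2^T$ linear programs that involve neither $\theta$ nor the quality data, and a stationary value of multiplicity $\mu$ is shared by at least $2^{\mu-1}$ of these programs. We then characterize the functions that are optimal value functions of such programs with $T$ blending constraints. The characterization yields an explicit formula that gives the least possible $T$ to within two.

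*Key words:* Sensitivity Analysis, Parametric Programming, Blending Constraints, Optimal Value Function, Kraft Inequality.

## 1. Introduction

This paper concerns the parametric linear program

$$
\begin{aligned}
P(\theta):\quad \max\quad & z(\theta)=c\cdot x\\
\text{s.t.}\quad & Ax=b,\quad x\ge 0,\\
& \sum_{j} h_{tj}(\theta-s_{tj})x_j\ge 0,\quad t=1,\dots,T,
\end{aligned}
$$

where all $h_{tj}\ge0$. Constraint $t$ limits to $\theta$ the average impurity of the $t$th blend. Freund [5] motivated his study of programs with constraint matrix $F+\theta G$ by two models. One is a limit on the sulfur content of the coal burned in each of $T$ periods. The other is a system of $T$ averaging constraints. Both have the above form, the second after $\theta$ is replaced by $1-\theta$.

Throughout, we assume that $Q=\{x\ge0\mid Ax=b\}$ is bounded, that $\theta\in[0,1]$, and that $P(0)$ is feasible. Any other compact range of feasibility reduces to this one by an affine change of $\theta$.

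Two kinds of behavior matter especially to whoever sets the limit. At a jump of $z$, an arbitrarily small tightening has a cost bounded away from zero. Where $z'$ vanishes, a change in the limit is free to first order. We ask how often each can occur.

For a general matrix $F+\theta G$, the function $z$ is piecewise rational; see Dinkelbach [4] and Freund [5]. Freund gives the Taylor series of each piece, and Zuidwijk [12] gives closed forms by means of realization theory. Martin [10] gives sufficient conditions for continuity. More recently, Derval et al. [3] have developed bounds on $z$ over an interval. Boveroux et al. [2] have shown that its extrema are NP-hard to compute in general, and that $z$ is monotone when the perturbation of an inequality system has uniform sign, as it does here. These results do not bound the number of jumps or stationary values independently of the size of the program.

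Without the sign condition, two parametric rows already allow unlimited irregularity. With one row carrying a parametric right-hand side and the other a parametric objective, $z$ can be any sum of a concave and a convex piecewise linear function. It can therefore be constant on any number of separate intervals. Likewise, the rows $w_1=\theta$, $w_2=\theta w_1$, with $w$ confined to the convex hull of the points $(j/n,j^2/n^2)$, $0\le j\le n$, are feasible at exactly $n+1$ values of $\theta$.

In Section 2 we show that blending constraints behave quite differently. There are at most $T$ jumps, and the multiplicities $\mu$ of the stationary values satisfy

$$\sum 2^{\mu-1}\le 2^T,$$

which has the form of Kraft's inequality for binary codes. In Section 3 we prove a converse and obtain necessary and sufficient conditions for a function to be the optimal value of a program with $T$ blending constraints.

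The nearest precedent for the bound on jumps is the theorem of Kemeny, Morgenstern and Thompson [7] that bounds the number of expansion factors of a von Neumann economy. The chains of constraints that we associate with a multiple zero of $z'$ are analogous to the chains of classes in Rothblum's index theorem for nonnegative matrices [11]. Value functions have been characterized for Markov decision processes by Lehrer, Solan and Solan [9], and for polynomial games by Ashkenazi-Golan, Solan and Zseleva [1]. In those two results the size of the model is unrestricted, whereas here $T$ is prescribed.

## 2. Bounds on jumps and stationary values

For $x\in Q$ define

$$u_t(x)=\sum_j h_{tj}x_j,\qquad v_t(x)=\sum_j h_{tj}s_{tj}x_j,\qquad S(x)=\{t\mid u_t(x)>0\}.$$

If $t\notin S(x)$, then $u_t(x)=v_t(x)=0$. The feasible set of $P(\theta)$ is $X(\theta)=\{x\in Q\mid v(x)\le\theta u(x)\}$, which grows with $\theta$. For $W\subseteq\{1,\dots,T\}$ let

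$$g(W)=\max\{c\cdot x\mid x\in Q,\ S(x)\subseteq W\},$$

with $g(W)=-\infty$ if there is no such $x$. Thus $g(W)$ is the optimal value when the blends outside $W$ are prohibited and those in $W$ are exempt from the limit. It is nondecreasing in $W$.

Call $f:[0,1]\to\mathbb R$ *admissible* if it is nondecreasing, right-continuous, and rational between consecutive points of a finite set containing $0$ and $1$. Enlarge this set so that between consecutive points $f$ is either constant or has a positive derivative. The values $f(\theta)$ and left limits $f(\theta-)$ at the points of the set are the *levels* $\zeta_1<\dots<\zeta_N$. Put

$$\alpha_i=\inf\{\theta\mid f(\theta)\ge\zeta_i\},\qquad \omega_i=\sup\{\theta\mid f(\theta)\le\zeta_i\}.$$

*Step* $i$ is the passage from $\zeta_i$ to $\zeta_{i+1}$. It is either a *jump*, located at $\omega_i=\alpha_{i+1}$, or a *ramp*, on which $f$ is a single rational function with $f'>0$ on $(\omega_i,\alpha_{i+1})$. Since $f$ is bounded, this rational function has no pole at either end. The *degree* of a ramp is the larger of the degrees of its numerator and denominator in lowest terms. Let $J_i$ be the number of jumps among steps $i,\dots,N-1$.

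Let $k_i^-$ be the order to which $f'$ vanishes at the upper end of the ramp entering level $i$. Let $k_i^+$ be the corresponding order at the lower end of the ramp leaving it. Each is zero if there is no such ramp. Let $\chi_i=1$ if $\alpha_i<\omega_i$, in which case the level is a *flat*, and let $\chi_i=0$ otherwise. The *multiplicity* of the level is

$$\mu_i=k_i^-+\chi_i+k_i^+ .$$

A *stationary value* is a level with $\mu_i\ge1$. The stationary values and their multiplicities do not depend on the finite set chosen. Finally, put

$$\Sigma_i=\sum_{j\le i,\ \mu_j\ge1}2^{\mu_j-1},\qquad \Sigma_0=0.$$

Lemma 1 below shows that $z$ is admissible. The results of this section, in which the notation refers to $f=z$, are:

**Theorem 1.** *Let $\zeta$ be a stationary value of $z$ of multiplicity $\mu$. Then there are sets $U\subseteq W\subseteq\{1,\dots,T\}$ with $|W\setminus U|\ge\mu-1$ such that $g(V)=\zeta$ whenever $U\subseteq V\subseteq W$.*

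**Theorem 2.**

(i) *$z$ has at most $T$ jumps.*

(ii) *$\Sigma_i\le 2^{T-J_i}$ for every $i$. In particular, $z$ has at most $2^T$ stationary values.*

(iii) *If step $i$ is a ramp, its degree is at most $T-J_i$.*

The numbers $g(W)$ do not depend on the impurities $s_{tj}$. A change in the impurities can move a stationary point, but the value of $z$ there must come from a fixed finite list. If $A$, $b$ and $c$ are rational, then so is every stationary value.

As an illustration, take $T=2$ and $Q=\{x\ge0\mid x_0+x_1+x_2+x_3=1\}$, with the following coefficients.

| | $x_0$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| Blend 1 | 0 | $5\theta-1$ | 0 | $2(5\theta-4)$ |
| Blend 2 | 0 | 0 | $5\theta-2$ | $2(5\theta-4)$ |
| Objective | 0 | 1 | 2 | 3 |

Here $z$ equals $0,1,2,3$ on $[0,\frac15)$, $[\frac15,\frac25)$, $[\frac25,\frac35]$, $[\frac45,1]$, respectively. On $[\frac35,\frac45]$ it equals $2+(1-r_1)/(1+r_1+r_2)$, where $r_t=2(4-5\theta)/(5\theta-t)$. There are two jumps and four flats, and the flats lie at $g(\emptyset)$, $g(\{1\})$, $g(\{2\})$ and $g(\{1,2\})$.

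The proofs use three lemmas. Delete any redundant rows of $A$, and add slack variables to the constraints $v(x)-\theta u(x)\le0$. For a given basis, let $x(\theta)$ be the basic solution and $y(\theta)$ the vector of dual variables of the blending constraints. Both are rational functions of $\theta$.

**Lemma 1.** *The function $z$ is admissible. Apart from finitely many points, $[0,1]$ is a finite union of open intervals, on each of which one basis is optimal. If a basis is optimal throughout an open interval, then for $\theta\ne\theta'$ in that interval we have $y(\theta)\ge0$,*

$$c\cdot x+y(\theta)\cdot(\theta u(x)-v(x))\le z(\theta)\quad\text{for all }x\in Q,\tag{1}$$

*and*

$$\frac{z(\theta')-z(\theta)}{\theta'-\theta}=\sum_t y_t(\theta)\,u_t(x(\theta')).\tag{2}$$

**Proof.** The set on which a given basis is optimal is a finite union of intervals ([4]; [5, Lemma 1]). This gives the second assertion and shows that $z$ is piecewise rational. The function $z$ is nondecreasing because $X(\theta)$ grows. It is right-continuous because optimal solutions at points $\theta_n\downarrow\theta$ have a limit point in $X(\theta)$.

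Inequality (1) is obtained by multiplying the dual constraints by the $x_j$ and summing. It holds with equality at $x=x(\theta')$, whose nonzero components are basic. If $y_t(\theta)\neq0$, then the $t$th slack is nonbasic, so $v_t(x(\theta'))=\theta'u_t(x(\theta'))$. Substitution gives (2). □

We shall use (1) in the following form:

$$\text{if } z(\theta_n)\to\zeta \text{ and } y_t(\theta_n)\to0 \text{ for all } t\in W,\text{ then } g(W)\le\zeta.\tag{3}$$

Indeed, when $S(x)\subseteq W$, the terms of (1) with $t\notin W$ vanish.

For a rational function of $\sigma$, let ord denote its order at $\sigma=0$, with $\operatorname{ord}0=\infty$. Its *leading coefficient* is its first nonzero Laurent coefficient.

**Lemma 2.** *Let $\bar\theta$ be an end of a ramp of $z$, at which $z'$ vanishes to order $k\ge0$. Write the nearby points of the ramp as $\theta=\bar\theta\pm\sigma$, $\sigma>0$, and regard $y_t(\theta)$ and $u_t=u_t(x(\theta))$ as functions of $\sigma$. Then*

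$$\operatorname{ord}y_t+\operatorname{ord}u_t\ge k\quad\text{for every }t.$$

*Moreover, for each $l=0,\dots,k$ there is an index $t_l$ with $\operatorname{ord}u_{t_l}=l$ and $\operatorname{ord}y_{t_l}=k-l$.*

**Proof.** Put $\theta'=\bar\theta\pm\rho$ in (2). The left side is a power series in $(\sigma,\rho)$ whose part of lowest total degree is $\kappa\sum_{l=0}^k\sigma^{k-l}\rho^l$, with $\kappa>0$. In each nonzero product on the right, the part of lowest total degree is a single monomial. Its coefficient is positive, since $y_t,u_t\ge0$. These monomials cannot cancel, and comparison of the two sides gives both assertions. □

Lemma 2 has a consequence for the Taylor series of [5]. If a basis is optimal on both sides of $\bar\theta$ and $z'(\bar\theta)=0$, then $z$ is constant near $\bar\theta$. Otherwise $u_{t_1}$ would have a simple zero at $\bar\theta$ and would change sign.

Let $\Lambda_i$ be the union of the sets $S(x)$, $x\in X(\theta)$, over all $\theta\in[0,1]$ that lie strictly to the left of every jump among steps $i,\dots,N-1$. Then $\Lambda_1\subseteq\dots\subseteq\Lambda_N$.

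**Lemma 3.** *For each level $i$ there are a point $x^i\in X(\alpha_i)$ with $c\cdot x^i=\zeta_i$ and a set $W_i$ such that, with $U_i=S(x^i)$:*

(i) *$U_i,W_i\subseteq\Lambda_i$ and $g(W_i)\le\zeta_i\le g(U_i)$;*

(ii) *if $\mu_i\ge1$, then $U_i\subseteq W_i$ and $|W_i\setminus U_i|\ge\mu_i-1$;*

(iii) *if $\mu_i\ge1$ and $\chi_i=0$, then $U_i\ne\emptyset$ and $W_i\ne\Lambda_i$.*

**Proof.** We omit the subscript $i$. Write $t_l^-$ and $t_l^+$ for the indices given by Lemma 2 on the entering and leaving ramps. We first choose $x^i$ together with a second point $x^*\in X(\alpha)$ such that $c\cdot x^*=\zeta$ and $V=S(x^*)$ satisfies

$$U\subseteq V\subseteq\Lambda,\qquad |V\setminus U|\ge k^-.\tag{4}$$

If no ramp enters the level, then $z(\alpha)=\zeta$. Let $x^i=x^*$ be an optimal solution of $P(\alpha)$ whose set $S$ contains that of every other optimal solution. Such a solution exists by convexity.

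If a ramp enters, expand $x(\alpha-\sigma)=\sum_{l\ge0}\sigma^lx_{(l)}$. There is no pole, because $Q$ is bounded. Put

$$x^i=x_{(0)},\qquad x^*=\sum_{l=0}^{k^-}\varepsilon^l x_{(l)},$$

with $\varepsilon>0$ small. Consider an affine function that is nonnegative along $x(\alpha-\sigma)$. Its first nonzero Taylor coefficient, if any, is positive. For small $\varepsilon$ it is therefore positive at $x^*$ if its order is at most $k^-$, and zero at $x^*$ otherwise.

Apply this observation to the constraints of $X(\alpha)$, to $\zeta-c\cdot x$ (which has order $k^-+1$), and to the $u_t$. We obtain $x^*\in X(\alpha)$, $c\cdot x^*=\zeta$, and

$$U=\{t\mid\operatorname{ord}u_t=0\},\qquad V=\{t\mid \operatorname{ord}u_t\le k^-\}.$$

The indices $t_1^-,\dots,t^-_{k^-}$ lie in $V\setminus U$, so (4) holds.

In both cases $g(U)\ge\zeta$. Also, (1) applied to $x^*$ gives

$$(\theta-\alpha)\,y(\theta)\cdot u(x^*)\le z(\theta)-\zeta\qquad(\theta>\alpha).\tag{5}$$

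We now define $W$.

*Case 1: $\mu=0$.* Let $W=\emptyset$. A point with $S(x)=\emptyset$ is feasible for $P(0)$, so $g(\emptyset)\le z(0)\le\zeta$.

*Case 2: $k^-\ge1$ and $\chi=k^+=0$.* Let $W=\{t\mid\operatorname{ord}u_t<k^-\}$, with orders taken on the entering ramp. By Lemma 2, $y_t\to0$ for $t\in W$, so $g(W)\le\zeta$ by (3). The set $W$ contains $U$ and $t_1^-,\dots,t^-_{k^--1}$, and it omits $t^-_{k^-}\in\Lambda$.

*Case 3: $\chi=1$ and $k^+=0$.* Let $W=V$. On the flat, (5) forces $y_t=0$ for $t\in V$, so (3) applies.

*Case 4: $k^+\ge1$.* On the leaving ramp the right side of (5) has order $k^++1$, and $\theta-\alpha$ has order $1-\chi$. Hence $\operatorname{ord}y_t\ge k^++\chi$ for $t\in V$. The $k^++\chi-1$ indices $t_l^+$ with $1-\chi\le l\le k^+-1$ have $1\le\operatorname{ord}y_t<k^++\chi$, so they lie outside $V$. Let $W$ consist of $V$ and these indices. Then $W\subseteq\Lambda$, and $g(W)\le\zeta$ by (3). The index $t^+_{k^+}\in\Lambda$ has $\operatorname{ord}y_t=0$ and is not in $W$.

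Together with (4), this proves everything except that $U\neq\emptyset$ in (iii). If a ramp enters, then $t_0^-\in U$. If not, then $k^+\ge1$ and $\alpha=\omega$. The limit of $x(\theta)$ as $\theta\downarrow\alpha$ is then optimal for $P(\alpha)$, and the choice of $x^i$ gives $t_0^+\in U$. □

**Proof of Theorem 1.** Combine Lemma 3(i) and (ii) with the monotonicity of $g$. □

**Proof of Theorem 2.** Suppose step $i$ is a jump, located at $\bar\theta$. We claim that

$$U_{i+1}\not\subseteq\Lambda_i.\tag{6}$$

By averaging feasible points, we obtain $\theta'<\bar\theta$ and $x'\in X(\theta')$ with $S(x')=\Lambda_i$. If (6) fails, consider $x=(1-\varepsilon)x^{i+1}+\varepsilon x'$ with $0<\varepsilon<1$. At $\bar\theta$ this point satisfies the constraints $t\in\Lambda_i$ strictly, and $u_t(x)=v_t(x)=0$ for all other $t$. It is therefore feasible for some $\theta<\bar\theta$, so $c\cdot x\le\zeta_i$. Letting $\varepsilon\to0$ gives $\zeta_{i+1}\le\zeta_i$, a contradiction.

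For each jump $i$ choose an index in $U_{i+1}\setminus\Lambda_i\subseteq\Lambda_{i+1}\setminus\Lambda_i$. These indices are distinct, which proves (i). Renumber the constraints so that the index chosen for jump $i$ is $T-J_i+1$. Then for every $i$,

$$\Lambda_i\subseteq L_i:=\{1,\dots,T-J_i\}.\tag{7}$$

For a stationary level $j\le i$, at least $2^{\mu_j-1}$ subsets $V$ of $L_i$ have $g(V)=\zeta_j$. This proves (ii).

For (iii), write the ramp as $p/q$ in lowest terms, of degree $d$. The $d\times d$ coefficient matrix of the Bezoutian

$$\frac{p(\theta)q(\theta')-p(\theta')q(\theta)}{\theta-\theta'}$$

is nonsingular, because $p$ and $q$ are coprime [8, Chapter 13]. The right side of (2) must therefore contain at least $d$ nonzero products. Their indices lie in $\Lambda_i$, and (iii) follows from (7). □

## 3. Programs with a prescribed optimal value function

Call $f$ *attainable with $T$ constraints* if $f=z$ on $[0,1]$ for some program $P(\theta)$ that has $T$ blending constraints and satisfies our standing assumptions. Such an $f$ is admissible. The restrictions found in Section 2 turn out to be the only ones.

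**Theorem 3.** *An admissible function $f$ is attainable with $T$ constraints if and only if $J_1\le T$ and there are sets $U_i,W_i\subseteq L_i=\{1,\dots,T-J_i\}$, $i=1,\dots,N$, such that:*

(a) *$U_j\not\subseteq W_i$ whenever $i<j$;*

(b) *if $\mu_i\ge1$, then $U_i\subseteq W_i$ and $|W_i\setminus U_i|\ge\mu_i-1$; if also $\chi_i=0$, then $U_i\ne\emptyset$ and $W_i\ne L_i$;*

(c) *if step $i$ is a jump, then $U_{i+1}\not\subseteq L_i$;*

(d) *if step $i$ is a ramp, its degree is at most $|L_i|$.*

These conditions involve only the order of the steps, their degrees, the multiplicities, and which levels are flats. The numerical values of the levels and breakpoints play no part. For example, every continuous, strictly increasing, piecewise linear function is attainable with one constraint: take $U_i=\{1\}$ and $W_i=\emptyset$.

The construction needs a converse to Lemma 2.

**Lemma 4.** *Let $\phi$ be a rational function of degree $d$ with $\phi(\sigma)=\phi(0)+\kappa\sigma^{k+1}+\cdots$, where $\kappa>0$. Let $L$ be a finite set with $|L|\ge d$, and let $\lambda:L\to\{0,1,2,\dots\}$ take each of the values $0,\dots,k$. Then there are rational functions $r_t,e_t$, each zero or with positive leading coefficient, such that*

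$$\frac{\phi(\sigma)-\phi(\rho)}{\sigma-\rho}=\sum_{t\in L}r_t(\sigma)e_t(\rho)$$

*and:*

(i) *if $\lambda(t)\le k$, then $\operatorname{ord}r_t=k-\lambda(t)$ and $\operatorname{ord}e_t=\lambda(t)$;*

(ii) *if $\lambda(t)>k$, then $\operatorname{ord}r_t=0$ and $\operatorname{ord}e_t>k$.*

**Proof.** Write $\phi=p/q$ in lowest terms with $q(0)=1$. The divided difference multiplied by $q(\sigma)q(\rho)$ is a polynomial $\sum_{l=0}^{d-1}B_l(\sigma)\rho^l$. Its part of lowest total degree is $\kappa\sum_{l=0}^k\sigma^{k-l}\rho^l$. Hence $k<d$, and $B_l=\kappa\sigma^{k-l}+\cdots$ for $l\le k$.

For $l>k$ we can therefore write $B_l=\sum_{j\le k}a_{lj}B_j+\tilde B_l$, with constants $a_{lj}$ and $\operatorname{ord}\tilde B_l>k$. The polynomial becomes

$$\sum_{j\le k}B_j(\sigma)\Big(\rho^j+\sum_{l>k}a_{lj}\rho^l\Big)+\sum_{l>k}\tilde B_l(\sigma)\rho^l .$$

Assign the $j$th product of the first sum to an index $t_j$ with $\lambda(t_j)=j$. It satisfies (i). Assign the products of the second sum to distinct remaining indices, and give the product $0\cdot0$ to any index left over.

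Now treat the indices $t\notin\{t_0,\dots,t_k\}$ one at a time. The product $\tilde r\tilde e$ held by $t$ has both factors of order greater than $k$. Let $re$ be the product currently held by $t_j$, where $j=\min(\lambda(t),k)$. Replace these two products by the two on the right side of

$$
re+\tilde r\tilde e=
\begin{cases}
\tfrac12(r-\tilde r)(e-\tilde e)+\tfrac12(r+\tilde r)(e+\tilde e), & \lambda(t)\le k,\\[2pt]
r(e-\tilde e)+(r+\tilde r)\tilde e, & \lambda(t)>k,
\end{cases}
$$

giving the first to $t_j$ and the second to $t$. Both have the required orders and signs. Finally, divide every factor by $q$. □

**Proof of Theorem 3.** For necessity, take the sets of Lemma 3 with the numbering used in (7). Condition (a) holds because $g(W_i)\le\zeta_i<\zeta_j\le g(U_j)$. Condition (b) follows from Lemma 3 and (7), condition (c) from the choice of numbering, and condition (d) from Theorem 2(iii).

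For sufficiency, we divide the graph of $f$ into blocks, give each block a polytope and a vector of multipliers, and then scale the blocks so that they do not interfere. We write $\varphi\lesssim\psi$ if $\varphi\le C\psi$ for a positive constant $C$ that depends on neither $\theta$ nor the point considered. We write $\varphi\asymp\psi$ if this holds in both directions.

*Heights.* If $\mu_i=0$, replace $U_i$ by $L_i$ and $W_i$ by $\emptyset$. If $\mu_i\ge1$, shrink $W_i$ until $|W_i\setminus U_i|=\mu_i-1$. Conditions (a)–(d) are preserved. Choose $\lambda_i:L_i\to\{0,\dots,\mu_i\}$ that takes each of the values $1,\dots,\mu_i-1$ and satisfies

$$U_i=\{t\mid\lambda_i(t)=0\},\qquad L_i\setminus W_i=\{t\mid\lambda_i(t)=\mu_i\}.$$

By (a), the value $0$ is taken if a ramp enters level $i$, and the value $\mu_i$ is taken if a ramp leaves it. By (b), both are taken if $\mu_i\geq1$ and $\chi_i=0$. Thus $\lambda_i$ takes all of the values $0,\dots,k_i^-$ if a ramp enters, and $\mu_i-\lambda_i$ takes all of the values $0,\dots,k_i^+$ if a ramp leaves.

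*Arcs.* Suppose step $i$ is a ramp, given by the rational function $f_i$. Note that $L_i=L_{i+1}$. We divide $[\omega_i,\alpha_{i+1}]$ into closed intervals, called arcs. Each arc carries nonnegative rational vector functions $u(\theta)$ and $y(\theta)$, without poles on the arc and zero outside $L_i$, such that

$$f_i(\theta')-f_i(\theta)=(\theta'-\theta)\,y(\theta)\cdot u(\theta')\quad\text{on the arc.}\tag{8}$$

They are obtained from Lemma 4, which applies by (d).

- On the first arc, the *leaving arc* of level $i$, use $\phi(\sigma)=f_i(\omega_i+\sigma)$ and $\lambda=\mu_i-\lambda_i$. Put $y=e$ and $u=r$.
- On the last arc, the *entering arc* of level $i+1$, use $\phi(\sigma)=-f_i(\alpha_{i+1}-\sigma)$ and $\lambda=\lambda_{i+1}$. Put $u=e$ and $y=r$.
- Near an interior point of the ramp, use $k=0$ and $\lambda\equiv0$. All $u_t$ and $y_t$ with $t\in L_i$ are then positive in a neighborhood of that point.

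Take the first and last arcs disjoint, and so short that each nonzero component is positive on them for $\sigma>0$. By compactness, the rest of the ramp can be divided into finitely many *middle arcs* of the third kind.

Omitting the subscript of the level, we have on its entering arc

$$y_t\asymp\sigma^{\max(k^--\lambda(t),\,0)},\qquad u_t\asymp\sigma^{\lambda(t)}\ \text{ if }\lambda(t)\le k^-,\qquad u_t\lesssim\sigma^{k^-+1}\ \text{ otherwise}.\tag{9}$$

On its leaving arc, with $\lambda'=\mu-\lambda$,

$$u_t\asymp\sigma^{\max(k^+-\lambda'(t),\,0)},\qquad y_t\asymp\sigma^{\lambda'(t)}\ \text{ if }\lambda'(t)\le k^+,\qquad y_t\lesssim\sigma^{k^++1}\ \text{ otherwise}.\tag{10}$$

*Blocks.* A block is an arc or a level. To each block we attach a polytope $Z$ of points $(\xi,u,v)\in\mathbb R\times\mathbb R^T\times\mathbb R^T$.

For an arc $[\gamma,\delta]$ of ramp $i$, let $\Gamma$ be the curve $(f_i(\theta),u(\theta),\theta u(\theta))$, $\gamma\le\theta\le\delta$. The affine functions

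$$1,\quad u_t,\quad v_t-\gamma u_t,\quad \delta u_t-v_t,\quad \xi-f_i(\gamma),\quad f_i(\delta)-\xi\tag{11}$$

are nonnegative on $\Gamma$. For each pair of them with $\varphi\lesssim\psi$ on $\Gamma$, fix one valid inequality $\varphi\le C\psi$. Let $Z$ be the set of points in the affine hull of $\Gamma$ at which these inequalities hold and the functions (11) are nonnegative. All of the functions are $\lesssim1$, so $Z$ is a polytope. It contains $\Gamma$, and every relation $\lesssim$ between two of the functions (11) passes from $\Gamma$ to $Z$.

For level $i$, the interval is $[\gamma,\delta]=[\alpha_i,\omega_i]$. The polytope is the single point $(\zeta_i,1_{U_i},\alpha_i1_{U_i})$, and the multiplier is $y=1_{L_i\setminus W_i}$. Here $1_U$ denotes the indicator vector of $U$.

On every polytope, $u\ge0$ and $\gamma u\le v\le\delta u$. We say that the entering arc, the level block and the leaving arc *belong to* level $i$. By (9) and (10), on each of these three blocks

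$$u_t\gtrsim1\ \text{ for } t\in U_i,\qquad y_t\gtrsim1\ \text{ for } t\in L_i\setminus W_i.\tag{12}$$

Order the blocks along the graph of $f$. Let $\theta$ be interior to the interval of a block $B$. Let $y=y(\theta)$ be the multiplier of $B$, and let $L$ be the set $L_i$ of its level or ramp. Let $(\xi,u,v)$ lie in the polytope of a block $B'$. We prove that

$$\xi+y\cdot(\theta u-v)=f(\theta)\qquad\text{if }B'=B,\tag{13}$$

$$y\cdot(\theta u-v)\lesssim f(\theta)-\xi\qquad\text{if }B'\text{ precedes }B,\tag{14}$$

$$y\cdot(v-\theta u)\gtrsim \xi-f(\theta)\qquad\text{if }B'\text{ follows }B\text{ and }u_t=0\text{ for all }t\notin L.\tag{15}$$

In (14) and (15), the right side and every term of the inner product are nonnegative.

*Proof of (13).* For an arc, (8) gives the equation on $\Gamma$, and hence on its affine hull. For a flat, it holds because $U_i\subseteq W_i$.

*Proof of (14).* The left side is bounded. So there is nothing to prove unless the highest value of $B'$ equals the lowest value of $B$. This happens in two ways.

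First, $B'$ and $B$ may be consecutive arcs of one ramp, meeting at $\theta^*$. Since $f'(\theta^*)>0$, we have $\theta^*u_t-v_t\lesssim f(\theta^*)-\xi$ and $\theta-\theta^*\lesssim f(\theta)-f(\theta^*)$. These give (14).

Second, both blocks may belong to one level $\zeta$. Write

$$y_t(\theta u_t-v_t)=(\theta-\alpha)y_tu_t+y_t(\alpha u_t-v_t).$$

On the polytope of $B'$ we have

$$u_t\lesssim\zeta-\xi\ \text{ if }\lambda(t)>k^-,\qquad \alpha u_t-v_t\lesssim\zeta-\xi\ \text{ if }\lambda(t)\ge k^-.$$

For the entering arc this follows from (9), and for the level block the left sides are zero. It remains to check that on $B$,

$$(\theta-\alpha)y_t\lesssim f(\theta)-\zeta\ \text{ if }\lambda(t)\le k^-,\qquad y_t\lesssim f(\theta)-\zeta\ \text{ if }\lambda(t)<k^-.$$

If $B$ is a flat, then $\mu>k^-$ and these $y_t$ are zero. If $B$ is the leaving arc, then $f(\theta)-\zeta\asymp\sigma^{k^++1}$. For $\lambda(t)\le k^-$, (10) gives $y_t\lesssim\sigma^{k^++1}$ except when $\lambda(t)=k^-$ and $\chi=0$. In that case $y_t\asymp\sigma^{k^+}$ and $\theta-\alpha=\sigma$. This proves (14).

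*Proof of (15).* Suppose first that both blocks belong to one level $\zeta$. We bound $\xi-\zeta$ and $\zeta-f(\theta)$ separately. The former is zero unless $B'$ is the leaving arc. In that case choose $t$ with $\lambda(t)=\mu$. By (10) and (12),

$$y_t(v_t-\theta u_t)\gtrsim v_t-\omega u_t\gtrsim\xi-\zeta.$$

The latter is zero unless $B$ is the entering arc. In that case choose $t$ with $\lambda(t)=0$. By (9) and (12),

$$y_t(v_t-\theta u_t)\gtrsim(\alpha-\theta)^{k^-+1}\gtrsim\zeta-f(\theta).$$

Now suppose the blocks do not belong to one level. Let $i$ be the level to which $B$ belongs, or the lower level of its ramp if $B$ is a middle arc. Let $j$ be the level to which $B'$ belongs, or the upper level of its ramp if $B'$ is a middle arc. Then $i<j$ and $L=L_i$. Moreover, $y_t\gtrsim1$ for $t\in L_i\setminus W_i$, and $u_t\gtrsim1$ for $t\in U_j$.

The hypothesis of (15) forces $U_j\subseteq L_i$. By (a) there is an index $t\in U_j\setminus W_i$. Let $\gamma$ be the left end of $B'$ and $\xi_0$ its lowest value. Then

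$$y\cdot(v-\theta u)\gtrsim(v_t-\gamma u_t)+(\gamma-\theta).$$

Since $u_t\gtrsim1$ and each ramp is Lipschitz, $v_t-\gamma u_t\gtrsim\xi-\xi_0$. It remains to show that $\gamma-\theta\gtrsim\xi_0-f(\theta)$.

If no jump lies between the blocks, this again follows from the Lipschitz property. Otherwise, let the first such jump be located at $\bar\theta$. If $\gamma=\bar\theta$, then $j$ is the upper level of that jump, and (c) contradicts $U_j\subseteq L_i$. Hence $\gamma-\theta\ge\gamma-\bar\theta>0$, which suffices. This proves (15).

*The program.* Choose $M\ge1$ large enough to serve as the constant in (14) and (15) for all pairs of blocks. Replace the polytope of the $a$th block by its image under $(\xi,u,v)\mapsto(\xi,M^au,M^av)$, and replace its multiplier by $M^{-a}y$. Then (13)–(15) give

$$\xi+y(\theta)\cdot(\theta u-v)\le f(\theta)\tag{16}$$

at every point of the new polytopes with $u_t=0$ for all $t\notin L$.

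Introduce one variable $x_j\ge0$ for each vertex $(\xi,u,v)$ of these polytopes, and let $Q$ be the simplex $\sum_jx_j=1$. Put $c_j=\xi$, $h_{tj}=u_t$, and $s_{tj}=v_t/u_t$, with $s_{tj}=0$ if $u_t=0$. The point of the first level shows that $P(0)$ is feasible.

Let $\theta$ be interior to the interval of a block. The polytope of that block contains a point with $\xi=f(\theta)$ and $v\le\theta u$, so $z(\theta)\ge f(\theta)$.

For the reverse inequality, let $t\notin L$. Every variable with $h_{tj}>0$ comes from a block beyond a jump to the right of $\theta$, so $s_{tj}>\theta$. Constraint $t$ forces all of these variables to be zero. Averaging (16) over the remaining vertices, with the weights of a feasible $x$, gives $z(\theta)\le f(\theta)$.

Thus $z=f$ except at finitely many points, and by right-continuity $z=f$ on $[0,1)$. Finally, $z(1)=f(1)$, because all $c_j\le f(1)$ and the point of the last level is feasible for $P(1)$. □

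In this construction all $s_{tj}$ lie in $[0,1]$. We may therefore add nonnegative variables $x_1^t=u_t(x)-v_t(x)$ and $x_2^t=v_t(x)$, and write constraint $t$ as $\theta x_1^t+(\theta-1)x_2^t\ge0$. So Theorem 3 remains true if, as in the models of [5], each blending constraint has its own variables. Two ingredients per blend suffice.

Let $T(f)$ be the least $T$ with which $f$ is attainable. Let $\tau(f)$ be the least $T$ permitted by Theorem 2. That is, $\tau(f)$ is the largest of the following numbers:

- $J_1$;
- $J_i+\lceil\log_2\Sigma_i\rceil$, over the stationary levels $i$;
- $J_i+d_i$, over the ramps $i$, where $d_i$ is the degree.

**Theorem 4.** *Every admissible function is attainable, and*

$$\tau(f)\le T(f)\le\tau(f)+2.$$

*Moreover, for each $T\ge1$ there is a program with $T$ blending constraints whose optimal value has exactly $T$ jumps and $2^T$ flats.*

**Proof.** The lower bound is Theorem 2. For the upper bound we use the rounding idea behind the alphabetical codes of Gilbert and Moore [6]. Identify a set $U$ with the integer $\sum_{t\in U}2^{t-1}$, so that $U\subseteq W$ implies $U\le W$. Let $T=\tau(f)+2$ and $\ell_i=T-J_i\ge2$. Then $2\Sigma_i\le2^{\ell_i-1}$.

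If $\mu_i=0$, take $U_i=L_i$ and $W_i=\emptyset$. If $\mu_i\ge1$, put $w=2^{\mu_i-1}$. The $2w-1$ consecutive integers

$$2^{\ell_i-1}+2\Sigma_{i-1},\ \dots,\ 2^{\ell_i-1}+2\Sigma_i-2$$

include a run of $w$ consecutive integers that begins with a multiple of $w$. Let $U_i$ and $W_i$ be the first and last members of this run. Then $\ell_i\in U_i\subseteq W_i\subsetneq L_i$ and $|W_i\setminus U_i|=\mu_i-1$. The runs are disjoint and increase with $i$. Conditions (a)–(d) follow.

For the last assertion, take a function with $2^T$ levels, all of them flats. Let step $i$ be a jump when $i\in\{1,2,4,\dots,2^{T-1}\}$, and a linear ramp otherwise. Then $|L_i|$ is the number of binary digits of $i-1$, counted as zero for $i=1$. The sets $U_i=W_i=i-1$ satisfy (a)–(d). □

The last function has $T(f)=\tau(f)$. The other extreme occurs for

$$f(\theta)=(2\theta-1)^3 .$$

This function has degree three, no jumps, and a single stationary value, at which $k^-=k^+=2$ and $\chi=0$. Hence $\mu=4$ and $\tau(f)=3$. Condition (b) requires

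$$\emptyset\ne U\subseteq W\ne\{1,\dots,T\},\qquad |W\setminus U|\ge3,$$

so $T(f)\ge5$, and Theorem 4 gives $T(f)=5$. In contrast, for every $\varepsilon>0$ the function $(2\theta-1)^3+\varepsilon\theta$ has no stationary value, and Theorem 3 shows that it is attainable with three constraints.
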